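\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\diag}{\mathsf{diag}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{#1}}}

\title{A short proof of the Sinkhorn--Knopp phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn--Knopp algorithm scales a nonnegative matrix by normalizing its rows and columns in turn. Kun He proved that its iteration count changes abruptly at density $1/2$. Above this density, $O(\log(n/\varepsilon))$ iterations reach $\ell_1$-error $\varepsilon$. Below it, $\Omega(n/\varepsilon)$ iterations can be necessary. We give short, self-contained proofs of both statements.

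For the upper bound, suppose that the entries lie in $[0,1]$ and that every row and column has at least $\gamma n>n/2$ entries of size at least $\rho$. We show that the ratio $\max/\min$ of the current scaling factors, measured against an exact scaling, approaches $1$ by a factor $1-\rho^3(2\gamma-1)^2$ at every step. The proof consists of two counting arguments. It uses no permanents, expansion or spectral estimates, and it improves the dependence on $\gamma$ and $\rho$.

For the lower bound, it suffices to follow one entry of a matrix with four blocks.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

To scale a nonnegative $n\times n$ matrix $A$ is to multiply its rows and columns by positive numbers so that it becomes doubly stochastic. The problem appears in statistics, numerical linear algebra and optimal transport; see the survey~\cite{Ide16}. The standard method is the Sinkhorn--Knopp algorithm~\cite{Sin64,SK67}. It divides each row of $A$ by its sum to get $A^{(0)}$. It then obtains $A^{(k)}$ from $A^{(k-1)}$ by normalizing the columns when $k$ is odd and the rows when $k$ is even. Write $r(Z)$ and $c(Z)$ for the vectors of row sums and column sums of a matrix $Z$. Progress is measured by
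\[
\err_s(Z)\triangleq\|r(Z)-\one\|_s+\|c(Z)-\one\|_s,\qquad s\in\{1,2\}.
\]

The general bounds on the number of iterations needed for error $\varepsilon$ are polynomial in $1/\varepsilon$~\cite{KK93,CK21}, and $\Omega(1/\varepsilon)$ iterations can be necessary already for $n=2$~\cite{KK93}. For positive matrices, Franklin and Lorenz~\cite{FL89} proved geometric convergence in Hilbert's projective metric, but a single tiny entry ruins their rate. He~\cite{He25} found a condition that tolerates tiny and zero entries. If a fixed fraction $\gamma>1/2$ of every row and column is comparable to the largest entry, then $O(\log n-\log\varepsilon)$ iterations suffice. The same paper shows that this fails for every $\gamma<1/2$.

The upper bound in~\cite{He25} is proved in two phases. The first uses the growth of the permanent. The second needs upper and lower bounds on the entries of approximately scaled matrices, followed by a contraction argument with two cases. The result is extended to general marginals in~\cite{He26a}, again with the help of permanents. A different proof is given in~\cite[Theorem~1.7(b)]{He26b}. It bounds the scaling factors through robust vertex expansion, transfers a spectral gap to the limit matrix by comparing Dirichlet forms, and then applies a global spectral convergence theorem. The lower bound in~\cite{He25} rests on a long simultaneous induction over six sequences of entries. The purpose of this note is to prove the phase transition without this machinery.

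\subsection{Main Results}

Following~\cite{He25}, call $A\in[0,1]^{n\times n}$ \emph{$(\gamma,\rho)$-dense} if the minimum, over all rows and columns, of the number of entries of size at least $\rho$ equals $\lceil\gamma n\rceil$. It is \emph{$\gamma$-dense} if this holds for some constant $\rho>0$.

\topic{Upper bounds.}
The main theorem of~\cite{He25} holds in the following explicit form.

\begin{theorem}\label{thm-upper}
Let $\gamma\in(1/2,1]$, $\rho\in(0,1]$ and $\varepsilon>0$. Let $B\neq0$ be a nonnegative $n\times n$ matrix such that $B/\max_{i,j}B_{i,j}$ is $(\gamma,\rho)$-dense. Then $\err_1(B^{(k)})\le\varepsilon$ for every $k\ge 0$ with
\[
k\ \ge\ \frac{1}{\rho^{3}(2\gamma-1)^{2}}\,\ln\frac{n}{\rho^{2}(2\gamma-1)\,\varepsilon}.
\]
\end{theorem}

The corresponding bound in~\cite[Theorem~3.1]{He25} is $O\bigl(\rho^{-18}(2\gamma-1)^{-5}(\log n-\log\varepsilon-\log\rho)\bigr)$, and~\cite[Theorem~1.1]{He25} is the case of constant $\rho$. The factor $2\gamma-1$ inside our logarithm costs at most one more power of $(2\gamma-1)^{-1}$, so Theorem~\ref{thm-upper} implies both. It is proved in Section~\ref{sec-upper}.

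\topic{Lower bounds.}
One family of matrices gives the lower bounds for positive matrices and for all densities below $1/2$.

\begin{theorem}\label{thm-lower}
Let $\gamma\in[0,1/2]$ and $\varepsilon\in(0,1]$, and let $n\ge2$ satisfy $\lceil\gamma n\rceil\le n/2$. There is a scalable, $(\gamma,1)$-dense $n\times n$ matrix $A$, with entries in $[\varepsilon^2/n^5,1]$ and largest entry $1$, such that
\[
\err_1(A^{(k)})>\varepsilon\quad\text{if } k+1\le\frac{n}{5\varepsilon},
\qquad\qquad
\err_2(A^{(k)})>\varepsilon\quad\text{if } k+1\le\frac{\sqrt n}{5\varepsilon}.
\]
\end{theorem}

The condition $\lceil\gamma n\rceil\le n/2$ holds for all even $n$. When $\gamma<1/2$, it also holds for all $n\ge1/(1-2\gamma)$. Hence Theorem~\ref{thm-lower} contains Theorems~1.3 and~1.4 of~\cite{He25}, and it drops their assumption $\varepsilon=O(1/\sqrt n)$ for the $\ell_2$-error. It is proved in Section~\ref{sec-lower}.

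\subsection{Technique Overview}

We describe the steps of the proofs and where they come from.

\topic{Bounding the exact scaling only.}
Let $S=\diag(x)A\,\diag(y)$ be doubly stochastic. A counting argument of Huber and Law~\cite{HL08}, extended to weighted matrices in~\cite[Lemma~3.5]{He25}, shows that the entries of $S$ are $O(1/n)$. For an exact scaling this argument takes one line. We observe that it bounds \emph{every} product $x_iy_j$, even where $A_{i,j}$ is tiny. Summing over all pairs then gives the reverse bound $x_iy_j=\Omega(1/n)$. This replaces both~\cite[Lemma~3.6]{He25} and the expansion argument of~\cite{He26b}.

\topic{One quantity that contracts from the start.}
Relative to $S$, a step of the algorithm averages a positive vector $w$ by $S$ or $S^{\top}$ and then takes reciprocals. These coordinates are also used in~\cite{He26b}, with a potential built from the second moments of $w$ and $1/w$. We use $\Delta(w)=\max w/\min w-1$ instead. Taking reciprocals does not change $\Delta$. Averaging shrinks it, by the classical overlap estimate for Markov chains~\cite{Dob56}, because any two rows of $S$ have many large entries in common positions.

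The projective distance used by Franklin and Lorenz~\cite{FL89} is $\ln(1+\Delta)$, and it has no uniform contraction factor once $S$ has a zero entry. Omitting the logarithm restores uniform contraction, so no initial phase is needed.

\topic{A slowly decaying entry.}
For the lower bound we combine known devices. From the construction in~\cite{He25} we keep the circulant diagonal blocks and the comparison of each row sum with the corresponding column sum, but we discard its two middle rows and columns. What remains behaves like a $2\times2$ matrix, where slow convergence goes back to~\cite{KK93}. We analyze it with an invariant cross-ratio and a bound on the increments of a reciprocal, a pair of tools used for other examples in~\cite[Section~1.2]{He26b}. Slow examples with two diagonal blocks also appear in~\cite[Theorem~1.8]{He26b}, and Holmes~\cite{Hol27} determines the precise asymptotics for such block structures.

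\section{Preliminary}

Throughout, $[n]=\{1,\dots,n\}$, and reciprocals of vectors are taken coordinatewise.

\topic{Tools about the Sinkhorn--Knopp algorithm.}
The algorithm is defined on nonnegative matrices with no zero row or column. The following properties are immediate from its definition.

\begin{fact}\label{fact}
For every $k\ge0$:
\begin{enumerate}
\item one of $r(A^{(k)})$ and $c(A^{(k)})$ equals $\one$, so the entries of $A^{(k)}$ lie in $[0,1]$;
\item multiplying rows of $A$ by positive numbers does not change $A^{(k)}$;
\item $A^{(k)}$ depends continuously on $A$.
\end{enumerate}
\end{fact}

We need the existence of a scaling only for positive matrices. For completeness we include the standard variational proof (see~\cite{Ide16} for its history).

\begin{lemma}[Sinkhorn~\cite{Sin64}]\label{lem-exist}
For every positive $n\times n$ matrix $A$ there are positive vectors $x,y$ such that $S=\diag(x)A\,\diag(y)$ is doubly stochastic.
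\end{lemma}

\begin{proof}
Maximize $\prod_ix_iy_i$ over the compact set of pairs $x,y\ge0$ with $x^{\top}Ay=n$ and $\sum_jy_j=1$. A maximizer is positive, and the row sums $r_i$ of the resulting $S$ have mean $1$. Replacing each $x_i$ by $x_i/r_i$ preserves the constraints and divides the objective by $\prod_ir_i$. Hence $\prod_ir_i\ge1$, and the AM--GM inequality forces $r_i=1$ for all $i$. The same argument applies to the columns, since $\sum_jy_j=1$ can be restored by a substitution $(x,y)\mapsto(tx,y/t)$, which changes neither the objective nor $x^{\top}Ay$.
\end{proof}

\topic{The spread of a vector.}
The \emph{spread} of a positive vector $w$ is
\[
\Delta(w)\triangleq\frac{\max_jw_j}{\min_jw_j}-1 .
\]
Clearly $\Delta(1/w)=\Delta(w)$.

\section{Upper bounds}\label{sec-upper}

In this section we fix $\gamma\in(1/2,1]$ and $\rho\in(0,1]$, and put
\[
\delta\triangleq2\gamma-1,\qquad\theta\triangleq\rho^2\delta .
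\]
By Fact~\ref{fact}(2), the matrices $B$ and $B/\max_{i,j}B_{i,j}$ have the same iterates. Since $1-t\le e^{-t}$, Theorem~\ref{thm-upper} follows from the next statement.

\begin{theorem}\label{thm-rate}
Let $A\in[0,1]^{n\times n}$ have at least $\gamma n$ entries of size at least $\rho$ in every row and every column. Then for all $k\ge0$,
\[
\err_1(A^{(k)})\le\frac n\theta\,\bigl(1-\rho^3\delta^2\bigr)^k .
\]
\end{theorem}

\subsection{The Exact Scaling Is Dense}

The first lemma shows that exact scaling multiplies every entry of $A$ by a factor of order $1/n$.

\begin{lemma}\label{lem-factors}
Let $A$ be as in Theorem~\ref{thm-rate}, and let $x,y$ be positive vectors such that $S=\diag(x)A\,\diag(y)$ is doubly stochastic. Then $\Delta(y)\le1/\theta$, and
\[
\frac{\theta}{n}\le x_iy_j\le\frac1{\theta n}\qquad\text{for all }i,j\in[n].
\]
\end{lemma}

\begin{proof}
Fix $i,j$, and let $R=\{g: A_{g,j}\ge\rho\}$ and $C=\{h:A_{i,h}\ge\rho\}$. The rows of $S$ indexed by $R$ have total mass $|R|$, and at most $n-|C|$ of this mass lies in columns outside $C$. Therefore
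\[
\delta n\ \le\ |R|+|C|-n\ \le\ \sum_{g\in R}\sum_{h\in C}S_{g,h}\ \le\ \Bigl(\sum_{g\in R}x_g\Bigr)\Bigl(\sum_{h\in C}y_h\Bigr)\ \le\ \frac1{\rho y_j}\cdot\frac1{\rho x_i}.
\]
The last step holds because column $j$ and row $i$ of $S$ sum to $1$. This proves $x_iy_j\le1/(\theta n)$ for all pairs $i,j$.

Since the entries of $A$ are at most $1$, the same column and row give $1/y_j\le\sum_{g\in[n]}x_g$ and $1/x_i\le\sum_{h\in[n]}y_h$. By the bound just proved, for all $i,j,j'$,
\[
\frac1{x_iy_j}\le\sum_{g,h\in[n]}x_gy_h\le\frac n\theta
\qquad\text{and}\qquad
\frac{y_{j'}}{y_j}\le\sum_{g\in[n]}x_gy_{j'}\le\frac1\theta. \qedhere
\]
\end{proof}

\subsection{Dense Averaging Shrinks the Spread}

The second lemma is the overlap estimate, stated for $\Delta$.

\begin{lemma}\label{lem-contract}
Let $\eta>0$, and let $P$ be a row-stochastic $n\times n$ matrix with at least $\gamma n$ entries of size at least $\eta/n$ in every row. Then $\Delta(Pw)\le(1-\delta\eta)\,\Delta(w)$ for every positive vector $w$.
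\end{lemma}

\begin{proof}
Let $M,m$ be the largest and smallest coordinates of $w$. Let $M'=(Pw)_i$ and $m'=(Pw)_{i'}$ be the largest and smallest coordinates of $Pw$. There are at least $2\gamma n-n=\delta n$ indices $j$ for which both $P_{i,j}$ and $P_{i',j}$ are at least $\eta/n$. Keeping only these terms in the following sum of nonnegative terms, we get
\[
(M-M')+(m'-m)=\sum_{j\in[n]}\Bigl(P_{i,j}(M-w_j)+P_{i',j}(w_j-m)\Bigr)\ \ge\ \delta\eta\,(M-m).
\]
Thus $0\le M'-m'\le(1-\delta\eta)(M-m)$. Now divide by $m'$ and use $m'\ge m$.
\end{proof}

\subsection{Combining the Two Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
We may assume that $A$ is positive. Indeed, replacing its zeros by a small $t>0$ preserves the hypothesis, and by Fact~\ref{fact}(3) the conclusion for each fixed $k$ passes to the limit $t\to0$.

Let $S=\diag(x)A\,\diag(y)$ be given by Lemma~\ref{lem-exist}. Put $S_k=S$ for even $k$ and $S_k=S^{\top}$ for odd $k$, and define
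\[
w^{(0)}=1/y,\qquad w^{(k+1)}=1/\bigl(S_kw^{(k)}\bigr).
\]
Normalizing the rows of $\diag(u)S\,\diag(v)$ replaces $u$ by $1/(Sv)$, and normalizing its columns replaces $v$ by $1/(S^{\top}u)$. Since $A=\diag(1/x)S\,\diag(w^{(0)})$, induction gives
\begin{equation}\label{eq-iterates}
A^{(k)}=
\begin{cases}
\diag(w^{(k+1)})\,S\,\diag(w^{(k)})&\text{for even }k,\\
\diag(w^{(k)})\,S\,\diag(w^{(k+1)})&\text{for odd }k.
\end{cases}
\end{equation}

By Lemma~\ref{lem-factors}, $S_{i,j}\ge\rho\theta/n$ whenever $A_{i,j}\ge\rho$. So Lemma~\ref{lem-contract} applies to both $S$ and $S^{\top}$ with $\eta=\rho\theta=\rho^3\delta$. Write $\Delta_k=\Delta(w^{(k)})$. As reciprocals preserve the spread,
\begin{equation}\label{eq-decay}
\Delta_0=\Delta(y)\le1/\theta,\qquad
\Delta_{k+1}=\Delta\bigl(S_kw^{(k)}\bigr)\le(1-\rho^3\delta^2)\,\Delta_k .
\end{equation}

Finally, each $1/w^{(k+1)}_i$ is a weighted average of the coordinates of $w^{(k)}$. Hence every product $w^{(k+1)}_iw^{(k)}_j$ lies between $(1+\Delta_k)^{-1}\ge1-\Delta_k$ and $1+\Delta_k$. By~\eqref{eq-iterates}, we have $|A^{(k)}_{i,j}-S_{i,j}|\le\Delta_kS_{i,j}$ for all $i,j$. Thus every row sum and column sum of $A^{(k)}$ is within $\Delta_k$ of $1$. By Fact~\ref{fact}(1), $\err_1(A^{(k)})\le n\Delta_k$, and~\eqref{eq-decay} completes the proof.
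\end{proof}

\section{Lower bounds}\label{sec-lower}

\subsection{A Slowly Converging Positive Matrix}

Let $n\ge2$, $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$, so that $pq>n^2/5$. Fix an integer $d$ with $1\le d\le p$ and a real number $\beta\in(0,1)$. For $m\in\{p,q\}$, let $C_m$ be the $m\times m$ circulant matrix whose first row consists of $d$ ones followed by $m-d$ copies of $\beta$. Writing $J$ for an all-ones block of the appropriate shape, define
\begin{equation}\label{eq-matrix}
A\triangleq\begin{pmatrix}C_p&J\\ \beta J&C_q\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm-slow}
For the matrix~\eqref{eq-matrix} and every $k\ge0$ with $2\beta n^2(k+1)^2\le1$,
\[
\err_1(A^{(k)})>\frac{n}{5(k+1)} .
\]
\end{theorem}

\begin{proof}
Each of the four blocks has constant row sums and constant column sums. By induction, every normalization rescales the two block rows or the two block columns by scalars. Hence, for some positive numbers $a_k,b_k,s_k,t_k$,
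\[
A^{(k)}=\begin{pmatrix}s_kC_p&a_kJ\\ b_kJ&t_kC_q\end{pmatrix}.
\]
Such rescalings preserve the cross-ratio, so $a_kb_k/(s_kt_k)=\beta$. The numbers $s_k$ and $t_k$ are diagonal entries of $A^{(k)}$, so they are at most $1$. Therefore
\begin{equation}\label{eq-cross}
a_kb_k\le\beta .
\end{equation}
The row sums of a circulant matrix equal its column sums, which gives
\begin{equation}\label{eq-difference}
r_i(A^{(k)})-c_i(A^{(k)})=
\begin{cases}
q\,(a_k-b_k)&\text{for }i\le p,\\
p\,(b_k-a_k)&\text{for }i>p.
\end{cases}
\end{equation}
By Fact~\ref{fact}(1), it follows that $\err_1(A^{(k)})=2pq\,|a_k-b_k|$.

By~\eqref{eq-difference}, the next step divides $a_k=A^{(k)}_{1,n}$ by $c_n(A^{(k)})=1+p(a_k-b_k)$ if $k$ is even, and by $r_1(A^{(k)})=1+q(a_k-b_k)$ if $k$ is odd. In either case the divisor is at most $1+na_k$, so
\[
\frac1{a_{k+1}}\le\frac1{a_k}+n\qquad\text{for all }k\ge0 .
\]
Since $1/a_0=r_1(A)\le n$, we obtain $a_k\ge1/(n(k+1))$.

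Now suppose that $2\beta n^2(k+1)^2\le1$. Then $\beta\le a_k^2/2$, so $b_k\le a_k/2$ by~\eqref{eq-cross}. Hence $\err_1(A^{(k)})\ge pq\,a_k>n/(5(k+1))$.
\end{proof}

\subsection{Choosing the Parameters for Each Density}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Take the matrix~\eqref{eq-matrix} with $d=\max\{1,\lceil\gamma n\rceil\}\le p$ and $\beta=\varepsilon^2/n^4$. Every row and column contains at least $d$ ones, the last row contains exactly $d$ ones, and all other entries equal $\beta$. So $A$ is $(\gamma,1)$-dense if $\gamma>0$. If $\gamma=0$, divide the last row by $n$. This makes $A$ $(0,1)$-dense, and by Fact~\ref{fact}(2) it changes no iterate. In both cases the entries lie in $[\varepsilon^2/n^5,1]$, we have $A_{1,1}=1$, and $A$ is scalable by Lemma~\ref{lem-exist}.

If $k+1\le n/(5\varepsilon)$, then $2\beta n^2(k+1)^2\le2/25$, and Theorem~\ref{thm-slow} gives $\err_1(A^{(k)})>n/(5(k+1))\ge\varepsilon$. If moreover $k+1\le\sqrt n/(5\varepsilon)$, then the Cauchy--Schwarz inequality gives
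\[
\err_2(A^{(k)})\ge\frac{\err_1(A^{(k)})}{\sqrt n}>\frac{\sqrt n}{5(k+1)}\ge\varepsilon. \qedhere
\]
\end{proof}

\end{document}
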